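# Optimal Bonferroni Corrections from Test Histories for Adaptive Z-Testing Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief Hoare logic (BHL) handles multiple comparisons by recording the tests that a program executes. We ask which Bonferroni correction an assertion about this record justifies when the program chooses its tests from earlier $p$-values. We consider finite libraries of $Z$-tests with known correlations, and programs that access the data only through test commands. For one-tailed tests, and for two-tailed tests with non-negative correlations, we determine the smallest factor that controls the familywise error of all such programs at all significance levels. It is the number of secrets that one strategy can find in a Mastermind game played on the correlation matrix. We also solve the case of two-tailed pairwise comparisons among at least $2k$ equally sized groups. There, the optimal factor for programs that execute at most $k\ge2$ tests is exactly $2k^2-5k+5$.

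**Keywords:** program logic, statistical hypothesis testing, multiple comparisons, adaptive data analysis, Mastermind

## 1. Introduction

An analyst who performs several hypothesis tests must account for all of them. Kawamoto, Sato, and Suenaga [1] made this obligation checkable by introducing *belief Hoare logic* (BHL). Its states contain a *test history*, which records every executed test. A program can therefore be proved to perform, say, at most $k$ tests. For $k$ tests fixed in advance, Bonferroni's method then permits the threshold $\alpha/k$.

Programs, however, have conditionals and loops. One $p$-value may determine which test comes next, and the history does not record the branches that were skipped. Such forking paths are known to inflate error rates [7]. Correcting for every available test is safe, but it makes no use of the history. This leaves a quantitative question:

> Suppose that BHL proves an assertion about the test history of a program. What is the smallest Bonferroni factor that this assertion justifies?

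In this paper, we answer the question for $Z$-tests by means of a finite game. A test is chosen in secret. A player guesses tests, within the limits set by the assertion, and is told the correlation between each guess and the secret. The *value* of the game is the largest number of secrets that a single strategy finds.

### 1.1. Contributions

Throughout, the tests come from a finite library of jointly normal $Z$-tests with known correlations, and programs read the data only through test commands. Our main contributions are the following.

- We prove an adaptive union bound in which the value of the game replaces the number of tests (Theorem 1). It holds at every level and for all true means, even though the program sees exact $p$-values.
- We prove that this value is the optimal factor for every satisfiable history assertion, if the tests are one-tailed, or two-tailed with non-negative correlations. For other two-tailed libraries we give upper and lower bounds (Theorem 2).
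- For a one-tailed library of more than $k\ge2$ tests, we show that the usual factor $k$ is sound exactly when the tests are equicorrelated. We bound the optimal factor in terms of the Littlestone dimension, and show that checking a proposed factor is coNP-complete (Propositions 1 and 2).
- For two-tailed pairwise comparisons among at least $2k$ equally sized groups, we show that the optimal factor for $k\ge2$ tests is $2k^2-5k+5$ (Theorem 3). As $k\to\infty$, the worst-case error approaches that of performing all comparisons among $2k$ groups, uniformly in the threshold (Proposition 3).

### 1.2. Relation with Belief Hoare Logic

The soundness theorem of [1] concerns a Kripke model. Its rule for disjunctive hypotheses applies the union bound to the tests recorded in the current world, treating those tests as fixed. We study the probability that the whole program makes a false rejection when the data, and hence the executed tests, are random. Our results do not contradict that theorem. They determine what a derivable judgment implies about this probability.

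### 1.3. Related Work

*Verification of statistical programs.* StatWhy [2] and Why3-py [3] implement reasoning based on BHL. Tacet [4] obtains an error guarantee from $\alpha$-investing [5], which assumes that each test remains valid conditionally on earlier outcomes. That assumption generally fails for correlated tests on shared data. Liu et al. [6] statically bound the number of rounds of adaptivity in a program.

*Adaptive data analysis.* The closest earlier technique coarsens the answers given to the analyst and takes a union bound over all possible transcripts [8, 9, 10]. With one-bit answers, this gives the factor $2^k-1$ [10]. For exact $p$-values there are infinitely many transcripts, and the count is useless. Theorem 1 shows that for $Z$-tests one may count in the finite correlation game instead, and Theorem 2 identifies cases where this count cannot be improved. Russo and Zou [11] and Wang, Lei, and Fienberg [12] also study adaptive Gaussian queries, but control estimation error by adding noise. Simultaneous inference [13] protects against any selection by correcting for the whole library.

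*Techniques.* Conditioning on one event of a union is standard in rare-event simulation [14]. Splitting a Gaussian vector into one coordinate and an independent residual is also used in conditional calibration [15]. Our game is a variant of Mastermind [16]. The counting argument in Proposition 1(3) is the standard one for Littlestone classes [17, 18, 19]. To our knowledge, the identification of the optimal Bonferroni factor with the value of a guessing game is new, as is the formula in Theorem 3.

### 1.4. Plan of the Paper

Section 2 recalls BHL, and Section 3 gives an example. Section 4 defines the model and the game. Section 5 presents the general results, and Section 6 applies them to multiple comparisons. Section 7 discusses the assumptions, and Section 8 concludes. All proofs are in Appendix A.

## 2. Preliminaries

We write $\gamma$ for the standard normal distribution and $\Phi$ for its distribution function. For $G\sim\gamma$ and $z,u\ge0$, we use the elementary bounds

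$$\Pr[|G|\ge u]\le 2e^{-u^2/2},\qquad \Pr[G\ge z+u\mid G\ge z]\le e^{-zu}. \tag{1}$$

The language of [1] has assignments, conditionals, loops, sequential composition, and non-interfering parallel composition. A *test command* $v:=f_A(y)$ stores the $p$-value of a test $A$ on a dataset $y$. We abbreviate the pair $(y,A)$ to $t$ and the command to $v:=f_t$.

A *history variable* $h_t$ counts the executions of $t$. For a multiset $S$ of tests, the assertion $\kappa_S$ says that the history is exactly $S$. Besides the usual Hoare rules, BHL has the axiom

$$\vdash\{\psi[v\mapsto f_t,\ h_t\mapsto h_t+1]\}\ \ v:=f_t\ \ \{\psi\}, \tag{Hist}$$

where we omit typing environments.

We use two results of [1]. First, every derivable judgment is valid in the sense of partial correctness [1, Theorem 1]. Second, $C_1\|C_2$ yields the same final memory and history as $C_1;C_2$ [1, Appendix B.3]. We therefore treat programs as sequential.

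## 3. Illustrating Example

**Example 1 (A follow-up comparison).** Four drugs are given to independent groups of equal size. The responses are normal with a known common variance. Let $f_{ab}$ be the two-tailed $Z$-test of drugs $a$ and $b$. We modify the drug comparison program of [1] by giving its second branch a test to perform:

$$C_{\rm fork}\ \equiv\ \ p:=f_{12};\ \ \mathtt{if}\ p<0.05\ \mathtt{then}\ p':=f_{13}\ \mathtt{else}\ p':=f_{34}.$$

BHL proves that every run performs exactly two tests. Suppose that all drugs are equally effective, and that we reject at a small threshold $\varepsilon$. A false rejection arises in three disjoint ways.

- The first test rejects. This has probability $\varepsilon$.
- The second branch is taken and $f_{34}$ rejects. By independence, this has probability $0.95\,\varepsilon$.
- We have $\varepsilon<p<0.05$, and $f_{13}$ rejects. This has probability $(1-o(1))\varepsilon$ as $\varepsilon\to0$. Indeed, the two statistics have correlation $1/2$. When the statistic of $f_{13}$ is extreme, that of $f_{12}$ is about half as large, which sends the program into the first branch.

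The total is $(2.95-o(1))\varepsilon$, so the factor $2$ is unsound although no test has been hidden. The first $p$-value acts as a clue to the location of the unlucky comparison. Theorem 3 shows that the optimal factor for two comparisons is $3$.

## 4. Model

### 4.1. Libraries and Programs

**Definition 1 (Library).** A *library* is a finite non-empty set $T$ of tests with statistics $Z_t=\mu_t+G_t$. The vector $G$ is centered normal with unit variances and a known, possibly singular, correlation matrix $\rho$. The unknown vector $\mu$ ranges over a subset of $\mathbb R^T$ containing $0$. There are two kinds of libraries.

- In a *one-tailed* library, $p_t=1-\Phi(Z_t)$, the null hypothesis is $\mu_t\le0$, and $\rho(s,t)<1$ for $s\ne t$.
- In a *two-tailed* library, $p_t=2(1-\Phi(|Z_t|))$, the null hypothesis is $\mu_t=0$, and $|\rho(s,t)|<1$ for $s\neq t$.

Lower-tailed tests are covered by negating their statistics.

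A program is *sealed* if datasets occur in it only as arguments of test commands from $T$, and its other variables have fixed initial values. We assume that function symbols denote Borel functions, and that they include real constants, arithmetic, comparisons, and $\Phi^{-1}$.

Let $E_C$ be the random set of tests executed by a sealed program $C$. In keeping with partial correctness, we put $E_C=\emptyset$ when $C$ diverges. The *familywise error* at threshold $\varepsilon$ is

$$\mathrm{Err}(C,\mu,\varepsilon)=\Pr[\text{some }t\in E_C\text{ has a true null hypothesis and }p_t\le\varepsilon].$$

### 4.2. History Assertions

A *history assertion* $\chi$ is an arithmetic formula in the variables $(h_t)_{t\in T}$ that is satisfied by some vector in $\mathbb N^T$. The main example is

$$\chi_k\ \equiv\ \sum_{t\in T}h_t\le k .$$

A *$\chi$-program* is a sealed program $C$ such that $\vdash\{\kappa_\emptyset\}\,C\,\{\chi\}$.

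**Definition 2 (Optimal factor).** We define

$$B(\chi)=\sup\ \mathrm{Err}(C,\mu,\varepsilon)/\varepsilon,$$

where the supremum is over all $\chi$-programs $C$, all $\mu$, and all $\varepsilon\in(0,1)$. A factor $c\ge1$ is *sound* for $\chi$ if $\mathrm{Err}(C,\mu,\alpha/c)\le\alpha$ for all $\chi$-programs $C$, all $\mu$, and all $\alpha\in(0,1)$.

Since probabilities are at most $1$, a factor $c\ge1$ is sound if and only if $c\ge B(\chi)$.

### 4.3. The Correlation Game

A set $S\subseteq T$ is *admissible* for $\chi$ if some vector $h$ satisfying $\chi$ has $h_t\ge1$ for all $t\in S$. Subsets of admissible sets are admissible.

**Definition 3 (Correlation game).** A *secret* is a pair $(t,\sigma)\in T\times\{1,-1\}$. A *guess* $g\in T$ receives the *answer* $\sigma\rho(g,t)$. A *$\chi$-strategy* uses the previous answers either to stop or to choose a new guess, and its guesses always form an admissible set. It *finds* the secret $(t,\sigma)$ if it guesses $t$ when playing against that secret. We define three values:

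- $M(\chi)$ is the largest number of secrets in $T\times\{1\}$ found by one $\chi$-strategy.
- $M^{\pm}(\chi)$ is half the largest number of secrets in $T\times\{1,-1\}$ found by one $\chi$-strategy.
- $M^{\rm abs}(\chi)$ is defined as $M(\chi)$, but with the answers $|\rho(g,t)|$.

We identify $(t,1)$ with $t$. For $\chi=\chi_k$, we write $B_k$, $M_k$, and $M_k^\pm$. Allowing repeated guesses would not change these values, since their answers are already known.

## 5. Optimal Corrections for History Assertions

### 5.1. Soundness and Optimality

**Theorem 1 (Adaptive union bound).** *For every library, every $\chi$-program $C$, every $\mu$, and every Borel set $D\subseteq\mathbb R$,*

$$\mathbb E\,\#\{t\in E_C: G_t\in D\}\ \le\ M(\chi)\,\gamma(D).$$

*If $D=-D$, then $M(\chi)$ can be replaced by $M^\pm(\chi)$.*

We prove Theorem 1 in Appendix A.1. The idea is to condition on $G_t=x$. The other coordinates then have means $x\rho(g,t)$ and covariances $\rho(g,g')-\rho(g,t)\rho(g',t)$. Both depend on $t$ only through the answers in the game. A player who does not know $t$ can therefore generate $p$-values with exactly the right conditional distribution, and let the program choose the guesses.

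**Theorem 2 (Optimal factor).** *Let $\chi$ be a history assertion.*

1. *For a one-tailed library, $B(\chi)=M(\chi)$.*
2. *For a two-tailed library, $M^{\rm abs}(\chi)\le B(\chi)\le M^\pm(\chi)\le M(\chi)$. In particular, $B(\chi)=M(\chi)$ if all correlations are non-negative.*

We prove Theorem 2 in Appendix A.2. For the lower bound, we reverse the simulation. When $G_t$ is extreme, a program can read the correlations with $t$ from its $p$-values and play an optimal strategy.

Thus the following rule is sound for sealed programs and $c\ge1$:

$$\frac{\vdash\{\kappa_\emptyset\}\ C\ \{\chi\}\qquad c\ge M(\chi)}{\mathrm{Err}(C,\mu,\alpha/c)\le\alpha\ \text{ for all }\mu\text{ and }\alpha\in(0,1)}. \tag{Bonf}$$

In the equality cases of Theorem 2, its side condition cannot be weakened. For $\chi=\kappa_S$ with $S$ a set, we have $M(\chi)=|S|$, which is the classical correction. For $\chi=\mathtt{true}$, we have $M(\chi)=|T|$.

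Letting the factor depend on the final history does not improve the worst case. If such a rule is sound and never uses a factor above $c$, then the constant factor $c$ is also sound, so $c\ge B(\chi)$.

### 5.2. A Derived Rule for Loops

When the number of tests is not known in advance, we can use decreasing thresholds.

**Corollary 1.** *Let $C$ be a sealed program, and let $1>\varepsilon_1\ge\dots\ge\varepsilon_{|T|}\ge0$. If the $j$-th distinct test executed is rejected when its $p$-value is at most $\varepsilon_j$, then the expected number of false rejections is at most*

$$\sum_{j}(M_j-M_{j-1})\,\varepsilon_j,\qquad\text{where }M_0=0.$$

*For a two-tailed library, $M_j^\pm$ can replace $M_j$. For $j\ge1$, any upper bounds on these values can also be used.*

### 5.3. Properties of the Optimal Factor

Let $q$ be the largest number of distinct off-diagonal entries in a row of $\rho$. The *Littlestone dimension* of a set $S\subseteq T$ of secrets is defined as follows [17, 19]. It is at least $0$ if $S$ is non-empty. It is at least $j+1$ if some guess splits $S$, according to the answers, into classes of which at least two have dimension at least $j$. Let $d$ be the dimension of $T$.

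**Proposition 1 (Growth).** *Consider a one-tailed library with at least two tests.*

1. *For $2\le k<|T|$, the factor $k$ is sound for $\chi_k$ if and only if all off-diagonal entries of $\rho$ are equal.*
2. *$B_2=q+1$.*
3. *For $k\ge1$, we have $2^{\min(d,\,k-1)}\le B_k\le\sum_{i=0}^{d}\binom ki q^i$.*

Hence, over a class of one-tailed libraries with bounded $q$, there is a dichotomy. The worst-case factor is polynomially bounded in $k$ if $d$ is bounded, and is at least $2^{k-1}$ otherwise.

### 5.4. Remarks on Decidability

Soundness of a factor quantifies over all programs and all levels. Theorem 2 reduces it to a finite problem.

**Proposition 2.** *Given the rational correlation matrix of a one-tailed library and positive integers $k$ and $c$, it is coNP-complete to decide whether $c$ is sound for $\chi_k$.*

Corollary 1 and Propositions 1 and 2 are proved in Appendix A.3.

## 6. Reasoning About Multiple Comparisons

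### 6.1. Pairwise Comparisons

The *pairwise library* on $n$ groups consists of all two-tailed $Z$-tests between $n$ independent normal samples of equal size and known common variance. For $n\ge4$, Theorem 2 alone does not determine its factor, since the correlations have both signs and the $p$-values hide the directions of the differences. We show that a program can recover enough of those directions to attain the upper bound.

**Theorem 3 (Pairwise comparisons).** *For the pairwise library on $n$ groups and $k\ge2$,*

$$B_k\le M_k^\pm\le 2k^2-5k+5,$$

*with equality throughout if $n\ge2k$.*

We prove Theorem 3 in Appendix A.4. The first values are as follows.

| Number of tests $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Optimal factor | 1 | 3 | 8 | 17 | 30 | 155 |

By Corollary 1, any sealed program on this library has familywise error at most $\alpha$ if its non-increasing thresholds satisfy $\varepsilon_1+2\varepsilon_2+\sum_{j\ge3}(4j-7)\varepsilon_j\le\alpha$.

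A stronger history assertion can lower the factor. Suppose that $\chi$ allows at most $k$ comparisons and requires them to involve disjoint pairs of groups. A secret that gives a non-zero answer to a wrong guess can then never be guessed. Hence $M^\pm(\chi)\le k$, and the usual correction is sound.

The quadratic growth also appears at a fixed significance level. Let $e_k(\varepsilon)$ be the supremum of $\mathrm{Err}(C,\mu,\varepsilon)$ over all $\chi_k$-programs and all $\mu$. Let $\tau_m(\varepsilon)$ be the probability that at least one of the $\binom m2$ comparisons among $m$ groups with equal means has a $p$-value at most $\varepsilon$. This is the error of Tukey's range test with known variance.

**Proposition 3 (Fixed levels).** *For the pairwise library on $n\ge2k$ groups,*

$$\tau_{2k}(\varepsilon)-o(1)\le e_k(\varepsilon)\le\tau_{2k}(\varepsilon)\qquad(k\to\infty),$$

*uniformly in $\varepsilon$ and $n$. In particular, $e_k(\alpha/k^\beta)\to1$ for all fixed $\alpha\in(0,1)$ and $0\le\beta<2$.*

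We prove Proposition 3 in Appendix A.5. Taking $\beta=1$ shows that a program can record all its tests, apply Bonferroni's correction for their number, and still make a false rejection with probability close to $1$.

### 6.2. Other Designs

The following libraries have non-negative correlations, so Theorem 2 is exact for either kind of tail.

- *Comparisons with a control.* Comparing each of $n$ equally sized groups with one control gives equal correlations. Hence $B_k=\min(k,n)$.
- *Interim analyses.* Tests on nested samples of sizes $m_1<\dots<m_n$ have $\rho(1,j)=\sqrt{m_1/m_j}$. The first guess identifies the secret, so $B_2=n$. Two adaptively placed analyses need the same factor as all $n$.
- *Subgroup analyses.* Consider one pooled test for each non-empty union of $n$ independent strata. Guessing the individual strata identifies the secret, so $B_{n+1}=2^n-1$.

## 7. Discussion

### 7.1. Access to the Data

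A restriction such as sealing is necessary. The language of [1] can compute sample means without adding to the history. A program could use them to select the most significant test in the library and execute only that one. Sealing can be checked syntactically.

### 7.2. Dependence on the Significance Level

Our factors are optimal among those that are valid at *all* levels, and the lower bounds in Theorems 2 and 3 are approached as $\varepsilon\to0$. This explains why $B(\chi)$ can change abruptly with $\rho$: two nearly equal correlations become distinguishable only at very small thresholds. At one prescribed level, a smaller factor may suffice. For pairwise comparisons, Proposition 3 shows that the exponent $2$ still cannot be lowered.

### 7.3. Remaining Cases

We have not determined $B(\chi)$ for every two-tailed library with correlations of both signs. The proofs also use joint normality and known variances, and we make no claim about other tests.

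## 8. Conclusion

For sealed programs that use one-tailed or non-negatively correlated two-tailed $Z$-tests, the correction justified by a history assertion is the value of a guessing game on the correlation matrix. For two-tailed comparisons among at least $2k$ equally sized groups, the same game gives the exact factor $2k^2-5k+5$ for $k\ge2$ tests. The rule (Bonf) turns BHL judgments about histories into frequentist error guarantees for adaptive programs.

## Appendix A. Proofs for Technical Results

### A.1. Proof of the Adaptive Union Bound

Fix a sealed program $C$, a history assertion $\chi$, and $\mu$. A repeated test returns the same $p$-value, so we follow only the first execution of each test. Interrupt $C$ just before its set of executed tests would become inadmissible. Let $\bar E$ be the set of tests executed in the resulting run, whether or not that run terminates. If $C$ is a $\chi$-program, the soundness of BHL gives $E_C\subseteq\bar E$.

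Let $\mathbf g=(g_1,\dots,g_j)$ be a sequence of distinct tests forming an admissible set. Define $R_{\mathbf g}\subseteq\mathbb R^{j-1}$ as the set of vectors $y$ with the following property: if each $g_i$ with $i<j$ returns the $p$-value of the statistic $\mu_{g_i}+y_i$, then the first $j$ distinct tests executed by $C$ are $g_1,\dots,g_j$. This set is Borel, being a countable union, over finite execution paths, of sets defined by Borel guards. We have the disjoint union

$$\{t\in\bar E\}=\bigsqcup_{\mathbf g\text{ ending in }t}\{(G_{g_1},\dots,G_{g_{j-1}})\in R_{\mathbf g}\}. \tag{2}$$

For a secret $s=(t,\sigma)$, let $P_{s,x}$ be the conditional law of $G$ given $\sigma G_t=x$. It is normal, with means $x\sigma\rho(g,t)$ and covariances $\rho(g,g')-\rho(g,t)\rho(g',t)$.

**Lemma 1 (Simulation).** *For each $x\in\mathbb R$, there is a random $\chi$-strategy that finds each secret $s=(t,\sigma)$ with probability $P_{s,x}[t\in\bar E]$.*

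*Proof.* Suppose that guesses $\mathbf g=(g_1,\dots,g_j)$ receive answers $\mathbf r=(r_1,\dots,r_j)$ from some secret. Define

$$\nu(\mathbf g,\mathbf r)=N\Big(x\mathbf r,\ \big(\rho(g_i,g_l)-r_ir_l\big)_{i,l\le j}\Big).$$

For *every* secret $s$ that gives these answers, this is the law of $(G_{g_1},\dots,G_{g_j})$ under $P_{s,x}$. Its marginal on the first $j-1$ coordinates is the law $\nu$ for the first $j-1$ guesses and answers.

Under $\nu(\mathbf g,\mathbf r)$, the last coordinate, given that the others equal $y$, is normal with a mean $m_{\mathbf g,\mathbf r}(y)$ and a variance $v_{\mathbf g,\mathbf r}$. We define these for all $y$ by the Gaussian regression formulas, using the pseudo-inverse in singular cases.

Draw independent standard normal variables $\xi_1,\dots,\xi_{|T|}$. The strategy runs the interrupted program internally. When the program requests its $j$-th distinct test $g_j$, the strategy guesses $g_j$, receives $r_j$, and computes

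$$Y_j=m_{\mathbf g,\mathbf r}(Y_1,\dots,Y_{j-1})+\sqrt{v_{\mathbf g,\mathbf r}}\;\xi_j. \tag{3}$$

It returns the $p$-value of $\mu_{g_j}+Y_j$ to the program. It stops if the program will request no further new test, or if no secret gives the answers received. For each value of $\xi$, this is a $\chi$-strategy. (Strategies need not be computable.)

Now fix a secret $s$ and a sequence $\mathbf g$. Let $Y^{\mathbf g}$ be the vector produced by (3) along this fixed sequence, with the answers given by $s$. By induction on $j$, it has law $\nu(\mathbf g,\mathbf r)$. The guesses of the strategy begin with $\mathbf g$ if and only if $(Y^{\mathbf g}_1,\dots,Y^{\mathbf g}_{j-1})\in R_{\mathbf g}$. This event therefore has probability $P_{s,x}[(G_{g_1},\dots,G_{g_{j-1}})\in R_{\mathbf g}]$. Summing over all $\mathbf g$ ending in $t$ and using (2) proves the lemma. ∎

*Proof of Theorem 1.* The strategy in Lemma 1 does not depend on the secret. Counting the secrets it finds and averaging over $\xi$, we obtain, for every $x$,

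$$\sum_{t}P_{(t,1),x}[t\in\bar E]\le M(\chi),\qquad \sum_{t,\sigma}P_{(t,\sigma),x}[t\in\bar E]\le2M^\pm(\chi).$$

The first inequality gives

$$\mathbb E\,\#\{t\in\bar E:G_t\in D\}=\int_D\sum_tP_{(t,1),x}[t\in\bar E]\,d\gamma(x)\le M(\chi)\gamma(D). \tag{4}$$

If $D=-D$, then $\mathbf 1[G_t\in D]=\frac12\sum_\sigma\mathbf 1[\sigma G_t\in D]$, and the second inequality gives (4) with $M^\pm(\chi)$. The theorem follows from $E_C\subseteq\bar E$. ∎

### A.2. Proof of Optimality

*Proof of Theorem 2.* Let $U_t=Z_t$ in the one-tailed case and $U_t=|Z_t|$ in the two-tailed case. A program can compute $U_t$ from $p_t$. Choose $z$ so that $p_t\le\varepsilon$ is equivalent to $U_t\ge z$.

*Upper bounds.* A false rejection of $t$ implies $G_t\ge z$ in the one-tailed case and $|G_t|\ge z$ in the two-tailed case. Each of these events has probability $\varepsilon$. Theorem 1 and Markov's inequality give $B(\chi)\le M(\chi)$ and $B(\chi)\le M^\pm(\chi)$, respectively.

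A strategy finds at most $M(\chi)$ secrets with $\sigma=1$. Negating all answers shows that the same holds for $\sigma=-1$. Hence $M^\pm(\chi)\le M(\chi)$.

*Lower bounds.* Let $a=\rho$ in the one-tailed case and $a=|\rho|$, entrywise, in the two-tailed case. Take an optimal $\chi$-strategy for the answers $a(g,t)$, and let $F\subseteq T$ be the set of secrets it finds. Choose $\delta\in(0,1]$ such that distinct entries of $a$ differ by at least $\delta$. Let $\mu=0$, and let $\varepsilon$ be small enough that $z>0$.

The program $C_\varepsilon$ follows the strategy. For each guess $g$, it executes the test $g$ and takes as the answer an entry of $a$ nearest to $U_g/z$. It stops following the strategy when $U_g\ge z$ or when the strategy stops. At this point it has executed an admissible set of tests, once each. It then executes further test commands to bring the history to a vector satisfying $\chi$.

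This program is a finite tree of test commands and conditionals. Annotate each node with $\kappa_S$, where $S$ is the multiset of tests on the path to it. The axiom (Hist) and the rules for skip, sequencing, conditionals, and consequence verify this annotation. At each leaf, $\kappa_S$ implies $\chi$. Hence $C_\varepsilon$ is a $\chi$-program.

For $t\in F$, let $W_t$ be the event that the program stops following the strategy because $U_t\ge z$. These events are disjoint, and each implies a false rejection. We claim that $\Pr[W_t\mid U_t\ge z]\to1$ as $\varepsilon\to0$. It suffices to condition on $G_t\ge z$, using the symmetry $G\mapsto-G$ in the two-tailed case.

Write $G_g=\rho(g,t)G_t+N_g$. The vector $N$ is centered normal, is independent of $G_t$, and has variances at most $1$. By (1), except with conditional probability at most

$$e^{-\delta^2z^2/4}+2|T|e^{-\delta^2z^2/32}=o(1),$$

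we have $G_t-z<\delta z/4$ and $|N_g|<\delta z/4$ for all $g$. On this event, $|U_g/z-a(g,t)|<\delta/2$ for all $g$, so the program decodes exactly the answers of the secret $t$. Also, $U_g<z$ for $g\ne t$, because $a(g,t)\le1-\delta$. The program therefore reaches $t$, which proves the claim.

Thus $\mathrm{Err}(C_\varepsilon,0,\varepsilon)\ge(|F|-o(1))\varepsilon$, and $B(\chi)\ge|F|$. ∎

### A.3. Proofs of the Consequences

*Proof of Corollary 1.* Let $u_t$ be the $p$-value computed from $G_t$ in place of $Z_t$. It is uniform on $(0,1)$, and $u_t\le p_t$ when the null hypothesis of $t$ is true. Put $\varepsilon_{|T|+1}=0$. If the $j$-th distinct test $t$ is falsely rejected, then $u_t\in(\varepsilon_{k+1},\varepsilon_k]$ for some $k\ge j$.

For $\chi=\chi_k$, the set $\bar E$ consists of the first $k$ distinct tests, and (4) holds for every sealed program. The expected number of false rejections is therefore at most $\sum_kM_k(\varepsilon_k-\varepsilon_{k+1})$. In the two-tailed case, the sets $D$ involved are symmetric, so $M_k^\pm$ may be used. The sum does not decrease if we replace these values by upper bounds. Summation by parts finishes the proof. ∎

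*Proof of Proposition 1.* By Theorem 2, $B_k=M_k$.

(1) If all off-diagonal entries are equal, every wrong guess receives the same answer. A strategy then follows one fixed list until it succeeds, so $M_k\le k$.

Otherwise, some row has two distinct off-diagonal entries: if every row were constant off the diagonal, symmetry would make all these constants equal. Guess the test of such a row first. The other $|T|-1\ge k$ secrets split into at least two classes, and in a class $S$ we can find $\min(|S|,k-1)$ secrets. These numbers sum to at least $k$, whether or not some class has size at least $k-1$. Counting the first guess gives $M_k\ge k+1$.

(2) With two guesses, one finds the first guess and at most one secret in each remaining answer class. This bound is attained.

(3) In a set of dimension at least $j$, one can find $2^j$ secrets with $j+1$ guesses. This is clear for $j=0$. For $j>0$, make the guess that witnesses the dimension and apply induction to two of its classes. This proves the lower bound.

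For the upper bound, put $f(k,d)=\sum_{i\le d}\binom kiq^i$. We show that a set of dimension at most $d$ produces at most $f(k,d)$ answer sequences against a strategy with at most $k$ guesses. If $k=0$ or $d=0$, there is at most one sequence. Otherwise, the first guess creates at most $q+1$ classes. All have dimension at most $d$, and at most one has dimension $d$. By induction, the number of sequences is at most

$$f(k-1,d)+qf(k-1,d-1)=f(k,d).$$

Different found secrets give different sequences, because the sequence determines the guesses, and a found secret is the guess with answer $1$. ∎

*Proof of Proposition 2.* The factor $c$ is unsound if and only if $M_k\ge c+1$. We may assume $k\le|T|$. The part of a strategy tree that is reached by secrets has at most $k|T|$ guesses and can be checked in polynomial time. Hence unsoundness is in NP.

For hardness, we use the NP-complete problem of deciding whether a graph has a dominating set of size at most $\ell$ [20]. Let the graph have $n$ vertices and $m\ge1$ edges. Let $T$ consist of its vertices and a new isolated vertex $o$. Give the endpoints of the $j$-th edge the correlation $j/(mn)$, and give all other distinct pairs the correlation $0$. This matrix is strictly diagonally dominant, hence positive definite. Put $k=\ell+1$ and $c=n$. Then $c$ is unsound if and only if some strategy finds all secrets.

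Given a dominating set of size at most $\ell$, guess its vertices. A non-zero answer identifies the secret. If all answers are zero, the secret is $o$. In both cases, one further guess suffices.

Conversely, suppose that a strategy finds all secrets. Let $S$ be the set of its first $\ell$ guesses when all answers are zero, or all of these guesses if it stops earlier. Secrets not dominated by $S$ give these answers, and only one guess remains. Hence at most one element of $T$ is undominated. If $o\notin S$, that element is $o$, and $S$ dominates the original graph. If $o\in S$, remove $o$ and add the undominated vertex, if there is one. ∎

### A.4. Proof for Pairwise Comparisons

Let $X_1,\dots,X_n$ be the centered and standardized group means. They are independent standard normal variables, and the comparison of $a$ with $b$ has noise $(X_a-X_b)/\sqrt2$.

*Proof of the upper bound in Theorem 3.* Signed secrets correspond to ordered pairs $(u,v)$ of distinct groups. After doubling, the answer to a guess $(a,b)$ is $\langle\mathbf e_a-\mathbf e_b,\mathbf e_u-\mathbf e_v\rangle$, where the $\mathbf e_a$ are the standard basis vectors. We may orient each guess as we wish, since this only changes the sign of its answer.

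Let $V_k(S)$ be the largest number of secrets in $S$ that can be found with $k$ guesses. It is monotone in $S$ and at most $|S|$. A first guess finds the secrets with answers $\pm2$, and leaves $k-1$ guesses for each of the classes with answers $-1$, $0$, and $1$.

*Stars.* A *star* is a set $\{(a,x):x\ne a\}$ or its reversal. Let $\mathrm{st}_k$ be the value of $V_k$ on a star, so that $\mathrm{st}_1\le1$. A guess containing $a$ finds one secret and gives the same answer to all others. A guess avoiding $a$ gives non-zero answers to only two secrets. Hence $\mathrm{st}_k\le2+\mathrm{st}_{k-1}$, and

$$\mathrm{st}_k\le2k-1.$$

*Double stars.* The secrets that answer $1$ to $(a,b)$ form the *double star* $\{(a,x),(x,b):x\notin\{a,b\}\}$. Let $\mathrm{ds}_k$ be its value. It contains no pair together with its reversal, so $\mathrm{ds}_1\le1$ and $\mathrm{ds}_2\le1+3\,\mathrm{ds}_1\le4$. For $k\ge3$, there are three kinds of first guess.

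- The guess $(a,b)$ finds nothing and does not split the set. The total is at most $\mathrm{ds}_{k-1}$.
- A guess disjoint from $\{a,b\}$ gives non-zero answers to four secrets. The total is at most $4+\mathrm{ds}_{k-1}$.
- A guess $(a,c)$ with $c\notin\{a,b\}$ finds $(a,c)$ and gives the answer $-1$ only to $(c,b)$. The classes with answers $1$ and $0$ are each contained in a star. The total is at most $2+2\,\mathrm{st}_{k-1}\le4k-4$. A guess $(c,b)$ is symmetric.

By induction, $\mathrm{ds}_k\le4k-4$ for $k\ge2$.

*All secrets.* A first guess finds two secrets, and the classes with answers $\pm1$ are double stars. Halving the count gives

$$M_1^\pm=1,\qquad M_k^\pm\le1+\mathrm{ds}_{k-1}+M_{k-1}^\pm .$$

Thus $M_2^\pm\le3$, and $M_k^\pm\le M_{k-1}^\pm+4k-7$ for $k\ge3$. It follows that $M_k^\pm\le2k^2-5k+5$. Theorem 2 gives $B_k\le M_k^\pm$. ∎

*Proof of the lower bound in Theorem 3.* Let all means be equal. Testing $\{a,b\}$ reveals $\Delta_{ab}=|X_a-X_b|$. Choose $z$ so that its $p$-value is at most $\varepsilon$ exactly when $\Delta_{ab}\ge z$. Call the pair *warm* if $\Delta_{ab}>z/4$.

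For disjoint pairs $\{a,b\}$ and $\{c,d\}$, where $\Delta_{ab}$ is already known, define the subroutine $\mathrm{Cross}(\{a,b\},\{c,d\})$ as follows. It first tests $\{a,c\}$, and then tests one more pair:

- $\{b,d\}$, if $\{a,c\}$ is not warm;
- $\{b,c\}$, if $\{a,c\}$ is warm and $|\Delta_{ab}+\Delta_{ac}-z|\le z^{-1/2}$;
- $\{a,d\}$ otherwise.

Fix disjoint pairs $P_1,\dots,P_k$, and a pair $Q$ with one group in $P_{k-1}$ and one in $P_k$. The program halts whenever a test rejects. Otherwise it proceeds as follows.

1. Test $P_1,\dots,P_{k-2}$ in order. As soon as two of them, $P_i$ and $P_j$, are warm, run $\mathrm{Cross}(P_i,P_j)$ and halt.
2. If exactly one of them, $P_i$, was warm, run $\mathrm{Cross}(P_i,P_{k-1})$ and halt.
3. If none was warm, test $P_{k-1}$. Then test $Q$ if $P_{k-1}$ is warm, and $P_k$ otherwise.

This is a finite tree with at most $k$ tests on each path, so it is a $\chi_k$-program, as in Appendix A.2. Call a pair a *target* if it is some $P_i$, is $Q$, or joins two of $P_1,\dots,P_{k-1}$. The number of targets is

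$$k+1+4\binom{k-1}2=2k^2-5k+5.$$

The events of halting with a rejection at different targets are disjoint. It therefore suffices to show, for each target $\{u,v\}$, that the program reaches it with conditional probability tending to $1$, given $\Delta_{uv}\ge z$, as $z\to\infty$. By the symmetry $X\mapsto-X$, we may condition on $X_u-X_v\ge z$, with either ordering of $u$ and $v$.

By (1), the overshoot $\eta=X_u-X_v-z$ exceeds $z^{-1/2}$ with conditional probability at most $e^{-\sqrt z/2}$. The sum $X_u+X_v$ and all other $X_w$ are independent of $X_u-X_v$. Hence, in probability,

$$X_u/z\to\tfrac12,\qquad X_v/z\to-\tfrac12,\qquad X_w/z\to0\quad(w\ne u,v).$$

So, with probability tending to $1$, no other pair rejects, and any other pair is warm exactly when it meets $\{u,v\}$. The program then reaches the target if it is some $P_i$ or $Q$. For a target joining $P_i=\{a,b\}$ and $P_j=\{c,d\}$ with $i<j\le k-1$, it calls $\mathrm{Cross}(P_i,P_j)$. This call reaches the target if it is $\{a,c\}$ or $\{b,d\}$. Two cases remain.

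- The target is $\{b,c\}$. With probability tending to $1$, $X_a$ lies between $X_b$ and $X_c$, and $\eta\le z^{-1/2}$. Then $\Delta_{ab}+\Delta_{ac}=\Delta_{bc}=z+\eta$, and the subroutine chooses $\{b,c\}$.
- The target is $\{a,d\}$. Take $u=a$. With probability tending to $1$, $X_a$ exceeds $X_b$ and $X_c$, so
$$\Delta_{ab}+\Delta_{ac}=z+\eta+(X_a+X_d-X_b-X_c).$$
The last term has law $N(0,4)$ and is independent of $\eta$. Hence the right-hand side lies within $z^{-1/2}$ of $z$ with probability $O(z^{-1/2})$. With probability tending to $1$, the subroutine chooses $\{a,d\}$. ∎

### A.5. Proof for Fixed Levels

*Proof of Proposition 3.* Let $z$ be as in the preceding proof. Then $\tau_{2k}(\varepsilon)$ is the probability that $2k$ independent standard normal variables have range at least $z$.

*Upper bound.* Fix $\mu$, and interrupt the program after $k$ distinct tests. It has then used at most $2k$ groups. List them in order of first use, breaking ties by index, and complete the list to length $2k$ with the unused groups of least index. Each index in the list is determined by the values $X_a$ listed before it. The listed values are therefore independent standard normal variables. A false rejection requires two of them to differ by at least $z$.

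*Lower bound.* Let all means be equal, and let $k$ be large. Put $L=\lceil k^{3/4}\rceil$ and $m=k-4L$. The program tests $m$ disjoint pairs covering the groups $1,\dots,2m$, and marks a pair if $\Delta\ge\sqrt{1.5\ln k}$. It halts if no pair, or more than $L$ pairs, are marked.

Otherwise, let $S$ be the set of groups in marked pairs. The program compares one member of $S$ with all others and selects the farthest one, which has the largest or the smallest value in $S$. It then compares this group with all others in $S$. It thus compares the maximum of $S$ with the minimum of $S$, using at most $m+4L=k$ tests in total.

By (1), the expected number of marked pairs is at most $2k^{5/8}=o(L)$. With probability tending to $1$, the maximum of $X_1,\dots,X_{2m}$ exceeds $\sqrt{1.9\ln k}$. Given the position and value of this maximum, its partner is a standard normal variable conditioned to be smaller, and so is below $0.1\sqrt{\ln k}$ with probability tending to $1$. Since $\sqrt{1.9}-0.1>\sqrt{1.5}$, the pair containing the maximum is marked with probability tending to $1$. The same holds for the minimum.

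Finally, the maximum and minimum of $X_1,\dots,X_{2k}$ both lie among the first $2m$ values with probability at least $1-8L/k$. So, with probability $1-o(1)$, the program executes a comparison whose $\Delta$ is the range of $X_1,\dots,X_{2k}$. Neither the program nor this event depends on $\varepsilon$ or $n$, which gives the uniform lower bound.

For the last claim, this range divided by $\sqrt{\ln k}$ tends to $2\sqrt2$ in probability. For $\varepsilon=\alpha/k^\beta$, (1) gives $z\le2\sqrt{\ln(2/\varepsilon)}=(2\sqrt\beta+o(1))\sqrt{\ln k}$. Hence $\tau_{2k}(\varepsilon)\to1$ when $\beta<2$. ∎
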